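# Forecasting Distributions without Identifying the Dynamics: Parametric Rates at All Horizons for Analytic Families of Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the forecasting of a population's distribution from independent cross-sections, with no trajectory data. The population follows an elliptic diffusion from a known, compact, real-analytic family with $r$ parameters. It may switch among finitely many hidden regimes, at rates that are either absent or positive. The state space is a torus, or $\mathbb R^d$ with state-independent noise and rates and a confining polynomial drift of degree at least three. The initial law is arbitrary, and the parameters need not be identifiable.

We prove that the error of any fitted member of the family, at all horizons, is at most a constant times its error on the observation window. Consequently, with $n$ observations on at least $C\log^2 n$ equally spaced dates, the minimax squared error over all horizons has exact order $1/n$. This holds in total variation, and in $W_2$ on the torus or $W_1$ on $\mathbb R^d$. With a single regime, one fixed date and $r+1$ random dates give the same rate in probability, up to logarithms. Analyticity cannot be replaced by smoothness: a one-parameter $C^\infty$ family on the six-dimensional torus admits no polynomial rate uniformly in the horizon. The main step shows that the forecast error solves a closed parabolic equation of its own.

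## 1. Introduction

Repeated surveys, price panels and single-cell experiments record a population at several dates. Often no individual is seen twice, so the data form a time series of empirical distributions. The analyst wants the distribution at later dates, including the one at which the population will settle.

Wasserstein autoregression extrapolates such a series in a tangent space (Chen, Lin and Müller, 2023). Wang and Araki (2025) propose instead to fit the Koopman semigroup of an underlying diffusion and run it forward. They state a mean squared $W_2$ error of order $M^{-1/2}$ at a fixed horizon, given a stationary trajectory of length $M$. The long-horizon bounds of Kostic et al. (2024) also use observed transitions. Berlinghieri et al. (2025) and Ma et al. (2026) fit dynamics to the distributions alone and report accurate forecasts in experiments. We ask when a good fit to past distributions guarantees a good forecast.

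There are three obstacles.

First, marginals need not identify a diffusion. Identifiability is known under conditions on the initial law or the observed marginals, for linear drifts (Guan et al., 2024), gradient drifts (Guan et al., 2025) and known diffusivity (Nguyen and Malysheva, 2026). For general smooth coefficients it holds for a comeager set of initial densities (Yu and Li, 2026). No such result can be uniform in the initial law, because a drift can be almost invisible from a given start.

Second, analytic continuation in time is unstable. A completely monotone function known to precision $\varepsilon$ on $[0,1]$ is determined at $t>1$ only to precision about $\varepsilon^{(2/\pi)\arcsin(1/t)}$ (Brown and Grabovsky, 2024).

Third, populations are heterogeneous. With unobserved types or regimes, the observed process is not Markov.

We show that, for finite-dimensional analytic families, none of these obstacles affects the forecasting rate. The difference between the observed marginals of any two models in the family solves a parabolic equation whose coefficients do not depend on the initial laws (Proposition 1). This gives a Lipschitz bound of the future error by the past error, uniform in parameters, initial laws and horizon (Theorem 1). The minimax rate $1/n$ follows (Theorem 2). With one regime, $r+2$ dates suffice up to logarithms (Theorem 3). Finite dimensionality alone does not explain these results, since a smooth one-parameter family can have no polynomial rate (Theorem 4).

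Several ingredients have precedents. Composing commuting evolution operators to eliminate unobserved components is standard in control theory (Ammar-Khodja et al., 2009; Zuazua, 2016). Chen and Le Balc'h (2026) use the Cayley–Hamilton theorem mode by mode. Our operators do not commute, and we control the commutators by a Noetherian argument from the theory of filtered rings of differential operators (Björk, 1979). The use of Noetherianity for parameter-uniform inequalities follows work on Bautin ideals (Roytwarf and Yomdin, 1997). The dimension count in Theorem 3 is inspired by Sontag (2002). To our knowledge, the stability estimate and the forecasting rates are new.

Section 2 describes the dynamics. Section 3 gives the closed equation, the estimator and the main theorem. Section 4 treats a fixed number of dates, Section 5 gives the counterexample, and Section 6 discusses limitations. Full proofs are in the appendices.

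## 2. Preliminaries

### 2.1 Wasserstein Distances

The state space $\mathcal X$ is $\mathbb R^d$ or $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, the latter with normalized volume. For $k=1,2$, let $W_k(p,q)^k$ be the least value of $\mathbb E\,\mathrm{dist}(X,X')^k$ over couplings of $p$ and $q$. Our loss is
$$
\mathsf d=\mathrm{TV}+W_2\ \text{ on }\mathbb T^d,\qquad \mathsf d=\mathrm{TV}+W_1\ \text{ on }\mathbb R^d .
$$

### 2.2 Stochastic Dynamics with Hidden Regimes

An individual has a position $X_t\in\mathcal X$ and an unobserved regime in $\{1,\dots,J\}$. In regime $j$,
$$
dX_t=b_{\theta,j}(X_t)\,dt+\sqrt{2a_{\theta,j}(X_t)}\,dB_t ,
$$
and the regime jumps from $i$ to $j$ at rate $c_{\theta,ij}(X_t)$. The parameter lies in $\Theta=[-1,1]^r$. The case $J=1$ is an ordinary diffusion, and zero rates give a mixture of $J$ types.

The initial law $\mu$ is **any** probability measure on $\mathcal X\times\{1,\dots,J\}$. The joint law $u_t=(u_t^1,\dots,u_t^J)$ evolves under the adjoint of the Koopman semigroup:
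$$
\partial_tu=\mathbf A_\theta u,\qquad \mathbf A_\theta=\operatorname{diag}(A_{\theta,j})+C_\theta,\qquad A_{\theta,j}f=\nabla^2\!:\!(a_{\theta,j}f)-\nabla\!\cdot(b_{\theta,j}f).
$$
Here $C_\theta$ is the matrix of multiplication operators formed from the rates. We observe samples from $p_t^{\theta,\mu}=\sum_ju_t^j$.

We make two assumptions.

**(A1)** The matrices $a_{\theta,j}$ are positive definite, and one of the following holds.

* **(T)** $\mathcal X=\mathbb T^d$, and $a,b,c$ are real analytic in $(\theta,x)$ on a neighborhood of $\Theta\times\mathbb T^d$.
* **(E)** $\mathcal X=\mathbb R^d$, and $a,c$ do not depend on $x$. The drifts are polynomials of a common odd degree $\beta\ge3$, with $x\cdot b_{\theta,j}(x)\le C_1-c_1|x|^{\beta+1}$ for constants $C_1,c_1>0$. All coefficients are real analytic in $\theta$ near $\Theta$.

**(A2)** Each rate $c_{\theta,ij}$ is either identically zero or everywhere positive on $\Theta\times\mathcal X$.

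Case (T) includes trigonometric dictionaries, and tanh networks of fixed size with bounded weights and trigonometric inputs. Case (E) includes double-well models. Neither reversibility nor identifiability is assumed. For example, with $a=I$ on $\mathbb T^2$, the drift $(0,\theta\sin x_1)$ has no effect on densities that depend only on $x_1$.

### 2.3 Weighted Sobolev Norms

In case (T), set $\psi=0$ and $\Lambda^2=1-\Delta$. In case (E), set $\psi=\kappa_0|x|^{\beta+1}$ and $\Lambda^2=1-\Delta+|x|^{2\beta}$, where $\kappa_0>0$ is small enough in terms of the family. For real $s$, let $H^s$ have the norm
$$
\|f\|_s=\|\Lambda^s(e^\psi f)\|_{L^2}.
$$

Fix an integer $\sigma>(d+1)/2$ and times $0<T_0<T_1<T$. The observation window is $[T_0,T_1]$, and forecasts are made for all $t\ge T$. Constants may depend on these choices and on the family. They never depend on $\theta$, the initial law, the sample size or the horizon.

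## 3. Model

Throughout this section, $v_t=p_t^{\theta,\mu}-p_t^{\theta',\mu'}$ is the difference between two arbitrary models in the family.

### 3.1 A Closed Equation for the Forecast Error

Let $N=2J$, list the operators $A_{\theta,1},\dots,A_{\theta,J},A_{\theta',1},\dots,A_{\theta',J}$ as $B_1,\dots,B_N$, and put
$$
\mathcal P=(\partial_t-B_N)\cdots(\partial_t-B_1).
$$
Give each spatial derivative order $1$. In case (E), also give each coordinate $x_i$ order $1/\beta$. In case (T), set $\beta=1$. Each $B_j$ then has order $2$. Let $\nu=2N-1/\beta$.

**Proposition 1 (Closure).** *Under (A1), there are an integer $L\ge1$ and spatial differential operators $Q_0,\dots,Q_{L-1}$ such that, for all $\theta,\theta',\mu,\mu'$ and $t>0$,*
$$
\mathcal P^Lv=\sum_{i<L}Q_i\,\mathcal P^iv,\qquad \operatorname{ord}Q_i\le(L-i)\nu. \tag{1}
$$
*The $Q_i$ depend analytically on $(\theta,\theta')\in\Theta^2$ and do not depend on $\mu,\mu'$.*

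Since $\nu<2N$, the right side of (1) is of lower parabolic order, so the equation is well posed forward in time. Its coefficients stay bounded even where two models or two regimes become indistinguishable.

### 3.2 Minimum-Discrepancy Estimator

Let $t_k=T_0+k(T_1-T_0)/K$ for $k=1,\dots,K$, where $K$ divides $n$. At date $t_k$ we draw $n/K$ points from $p_{t_k}^{\theta,\mu}$, with empirical measure $\hat\pi_k$. All $n$ draws are independent. For signed measures $f_1,\dots,f_K$, define
$$
D_K(f_1,\dots,f_K)=\Bigl\|\frac1K\sum_{k=1}^K\delta_{t_k}\otimes e^\psi f_k\Bigr\|_{H^{-\sigma}(\mathbb R\times\mathcal X)},
$$
using the ordinary space-time Sobolev norm. This is a maximum mean discrepancy. The criterion of Berlinghieri et al. (2025) is similar, but does not smooth across dates.

Let $(\hat\theta,\hat\mu)$ minimize $D_K\bigl((p^{\theta',\mu'}_{t_k}-\hat\pi_k)_k\bigr)$ over $(\theta',\mu')$, to within $n^{-1/2}$. By separability it can be chosen measurably from a countable set. The forecast is $\hat p_t=p_t^{\hat\theta,\hat\mu}$.

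### 3.3 Stability at All Horizons

**Theorem 1 (Past error controls future error).** *Assume (A1)–(A2), and let $m=LN$. There are $C,c>0$ such that the following hold for all $\theta,\theta',\mu,\mu'$.*

*(a) For every interval $I\subset[T_0,T_1]$ of positive length,*
$$
\sup_{t\ge T}\|v_t\|_0\le C|I|^{-m}\sup_{s\in I}\|v_s\|_{-\sigma}.
$$

*(b) For every $K\ge1$,*
$$
\sup_{t\ge T}\|v_t\|_0\le C\,D_K(v_{t_1},\dots,v_{t_K})+Ce^{-c\sqrt K}.
$$

*Proof sketch.* Equation (1) is rewritten as a parabolic system for a vector $Y$ of derivatives of $v$. Integration by parts expresses $Y(T)$ as a smooth linear functional of $v$ on the window. The system may have growing modes, but mixing prevents actual errors from exciting them. A resolvent argument makes this uniform in the parameters. See Appendix C.

### 3.4 Main Theorem

**Theorem 2 (Minimax forecast risk).** *Assume (A1)–(A2). There are $c,C,C_0>0$ such that, for $n\ge3$ and $K\ge C_0\log^2n$,*
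$$
\frac cn\ \le\ \inf_{\tilde p}\,\sup_{\theta,\mu}\ \mathbb E\,\sup_{t\ge T}\mathsf d\bigl(\tilde p_t,p_t^{\theta,\mu}\bigr)^2\ \le\ \frac Cn .
$$
*The infimum is over all forecasts based on the data of Section 3.2, and $\hat p$ attains the upper bound. The lower bound also holds for $\mathrm{TV}$ and $W_1$ separately.*

The supremum over horizons is inside the expectation. Letting $t\to\infty$ shows that the limiting distribution is also learned at the parametric rate, from any fixed transient window.

## 4. Practical Implementation with Few Dates

Many studies have only a few waves. For a single regime, the number of dates need not grow with the sample size. Let $J=1$, write $A_\theta=A_{\theta,1}$, and fix $t_0\in(0,T_0)$.

*Step 1.* Draw $t_1,\dots,t_{r+1}$ independently and uniformly from $[T_0,T_1]$.

*Step 2.* At each $t_k$, $0\le k\le r+1$, collect $n$ independent observations, with empirical measure $\hat\pi_k$.

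*Step 3.* Let $\hat\theta$ minimize $\max_{k\ge1}\|e^{(t_k-t_0)A_{\theta'}}\hat\pi_0-\hat\pi_k\|_{-\sigma}$ over $\theta'\in\Theta$.

*Step 4.* Forecast $\hat p_t=e^{(t-t_0)A_{\hat\theta}}\hat\pi_0$.

For a reversible generator, Step 4 is the untruncated version of the modal forecast used by Wang and Araki (2025).

**Theorem 3 ($r+2$ dates suffice).** *Assume (A1) and $J=1$. For every $(\theta,\mu)$, $n\ge3$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over the dates and the samples,*
$$
\sup_{t\ge T}\mathsf d\bigl(\hat p_t,p_t^{\theta,\mu}\bigr)\le C\,\delta^{-m-1/2}\,\frac{(\log n)^{m(r+1)}}{\sqrt n}.
$$

The exceptional set of dates may depend on $(\theta,\mu)$. For $r=1$, three dates cannot in general be reduced to two: on the circle, two dates do not distinguish constant drifts that differ by $2\pi/(t_1-t_0)$.

## 5. A Smooth Family with No Polynomial Rate

**Theorem 4.** *On $\mathbb T^6$ with $J=1$, there are a constant positive definite matrix $a$ and a drift $b_\theta(x)$, of class $C^\infty$ on $[-1,1]\times\mathbb T^6$, with the following property. Let*
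$$
R_n=\inf\ \sup_{\theta,\mu}\ \mathbb E\,\sup_{t\ge T}W_1\bigl(\tilde p_t,p_t^{\theta,\mu}\bigr)^2,
$$
*where the infimum is over all choices of $n$ dates in $[0,T]$, repetitions allowed, and all forecasts based on one independent draw per date. Then $\limsup_n n^\gamma R_n=\infty$ for every $\gamma>0$.*

The construction places a weak drift in a thin tube. The initial law is chosen so that this drift has almost nothing to transport until after the observation window.

## 6. Discussion

For the families considered here, forecasting a distribution requires neither trajectories nor knowledge of the true mechanism. Any member of the family that matches the observed distributions forecasts with proportional accuracy, and its error does not accumulate with the horizon. Theorem 1 applies however that member was found.

The results have limitations. The family must contain the truth. The order $L$ and the constants come from non-quantitative arguments and may be very large, so only the exponent of $n$ is dimension free. We do not claim that the fitting problems can be solved efficiently. On $\mathbb R^d$ we obtain the sharp rate in $W_1$ and total variation, but not in $W_2$. Explicit constants, hidden continuous coordinates and infinite-dimensional analytic classes are left open.

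## Appendix A. Notation and Standing Facts

### A.1 Symbols

Let $\mathcal O$ be the ring of real-analytic functions defined near $\Theta^2\times\mathbb T^d$ in case (T), and near $\Theta^2$ in case (E). Differential operators have coefficients in $\mathcal O$ in case (T), and in $\mathcal O[x]$ in case (E). For $o\in\beta^{-1}\mathbb N_0$, let $\mathcal D_o$ be the set of operators of order at most $o$.

The degree-$o$ symbol of an element of $\mathcal D_o$ is obtained by keeping its terms of order $o$ and replacing $\partial$ by $\xi$. It lies in the commutative graded ring $\mathcal G=\mathcal O[\xi]$ or $\mathcal G=\mathcal O[x,\xi]$. Symbols multiply under composition, and every homogeneous element of $\mathcal G$ is a symbol. If the degree-$o$ symbol vanishes, the operator is zero or has order at most $o-1/\beta$.

By Frisch (1967, Théorème I.9), the ring of germs of analytic functions on a compact semianalytic subset of a real-analytic manifold is Noetherian. Hence $\mathcal O$ is Noetherian. By Hilbert's basis theorem, so is $\mathcal G[\tau]$ for an extra variable $\tau$.

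### A.2 Parabolic Estimates

**(F1)** The operator $\Lambda$ has compact inverse. Each element of $\mathcal D_o$ maps $H^{s+o}$ to $H^s$. For every real $s$,
$$
\langle A_{\theta,j}f,f\rangle_s\le-c\|f\|_{s+1}^2+C_s\|f\|_s^2. \tag{2}
$$
The bounds are uniform in the parameters.

On the torus this is classical, and (2) is Gårding's inequality. In case (E), conjugation by $e^\psi$ replaces $\nabla$ by $\nabla-\nabla\psi$ and preserves orders. For $\tilde A=e^\psi A_{\theta,j}e^{-\psi}$, integration by parts gives
$$
\int g\,\tilde Ag=-\int\nabla g\cdot a\nabla g+\int\bigl(\nabla\psi\cdot a\nabla\psi+b\cdot\nabla\psi-\tfrac12\nabla\!\cdot b\bigr)g^2 .
$$
For small $\kappa_0$ the bracket is at most $C-c|x|^{2\beta}$, which proves (2) at $s=0$.

For other $s$, use the global pseudodifferential calculus with weight $\lambda=(1+|\xi|^2+|x|^{2\beta})^{1/2}$, in which each derivative gains $\lambda^{-1/\beta}$ (Nicola and Rodino, 2010, Chapter 1 and Section 4.3). There $\Lambda^s$ has order $s$, operators of order zero are $L^2$-bounded, and commutators gain $2/\beta$ orders. This gives the mapping property. It also shows that $\Lambda^s\tilde A\Lambda^{-s}-\tilde A$ has order below $2$, so (2) follows by interpolation.

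**(F2)** Let $\mathcal H^s$ be a finite product of spaces $H^{s-s_k}$. Suppose $\mathcal B:\mathcal H^{s+2}\to\mathcal H^s$ is bounded and satisfies the analogue of (2) for every $s$. Then $\mathcal B$ generates an analytic semigroup on each $\mathcal H^s$, of norm at most $e^{Ct}$. For all $s,s'$ and $t$ in a compact subset of $(0,\infty)$,
$$
\|\partial_t^\ell e^{t\mathcal B}\|_{\mathcal H^s\to\mathcal H^{s'}}\le C^{\ell+1}\ell!\qquad(\ell\ge0). \tag{3}
$$

Indeed, $-\langle\mathcal Bf,g\rangle_s$ is a closed sectorial form with domain $\mathcal H^{s+1}$ (Kato, 1976, Chapters VI and IX). Its semigroup maps $\mathcal H^s$ into this domain, and one iterates. The constants depend on $\mathcal B$ only through the assumed bounds. The energy inequality also shows that every solution of $\partial_tY=\mathcal BY$ that is locally bounded in some $\mathcal H^s$ is given by the semigroup. All of this applies to $\mathbf A_\theta$.

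## Appendix B. Auxiliary Lemmas

**Lemma 1 (A priori bounds).** *There is $\rho\in(0,1)$ such that, for each $\tau>0$ and real $s$, uniformly in $\theta$, $\mu$ and $t\ge\tau$,*
$$
\mathbb Ee^{2\psi(X_t)}\le C,\qquad\|u_t\|_s\le C,\qquad\|u_{t+1}-u_t\|_s\le C\rho^t .
$$
*Moreover, $\mathsf d(p_t,q)\le C\|p_t-q\|_0$ for every probability density $q$.*

*Proof.* The moment bound is trivial in case (T). In case (E), for small $\kappa_0$, the generator applied to $V=e^{2\psi}$ is at most
$$
V(C-c|x|^{2\beta})\le C'-c'V(\log V)^{\kappa},\qquad \kappa=\frac{2\beta}{\beta+1}>1 .
$$
The same kind of bound for $e^{3\psi}$ justifies Dynkin's formula from a fixed starting point. By Jensen's inequality, $w=\mathbb EV(X_t)$ satisfies $w'\le C'-c'w\log^\kappa w$. Since $\int^\infty dw/(w\log^\kappa w)<\infty$, this bounds $w$ for $t\ge\tau$ independently of the starting point.

Sobolev embedding gives $\|\delta_x\|_{-\sigma}\le Ce^{\psi(x)}$. The second bound therefore follows from the first and (3).

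At positive times, the transition densities of each regime are bounded below on compact sets, uniformly in $\theta$ (Aronson, 1968). Together with the moment bound and (A2), this gives a uniform Doeblin condition on each closed communicating class of regimes. The mass outside these classes decays at a uniform exponential rate. Hence $\|u_{t+1}-u_t\|_{\mathrm{TV}}\le C\rho^{2t}$ for some $\rho<1$. Cauchy–Schwarz and the moment bound give $\|u_{t+1}-u_t\|_{-\sigma}\le C\rho^t$, and (3) gives the third bound.

In case (E), $\mathsf d(p,q)\le\int(1+|x|)|p-q|\le C\|p-q\|_0$. In case (T), the lower bound on transition densities gives $p_t\ge c$. The inequality $W_2(p,q)\le2\|p-q\|_{\dot H^{-1}(p)}$ of Peyre (2018) then completes the proof. ∎

**Lemma 2 (Uniform decay of decaying orbits).** *Let $\mathcal S$ be a norm-precompact set of compact operators on a complex Hilbert space, and let $0<\rho<\rho'$. There is $C$ such that, for any $S\in\mathcal S$ and any vector $Z$ with $\sup_j\rho^{-j}\|S^jZ\|<\infty$,*
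$$
\|S^jZ\|\le C(\rho')^j\|Z\|\qquad(j\ge0).
$$

*Proof.* Let $S_0$ be in the closure of $\mathcal S$. It is compact, so some circle $|z|=\rho''\in(\rho,\rho')$ misses its spectrum. For $S$ near $S_0$, the resolvent is uniformly bounded on this circle. The series $\sum_jz^{-j-1}S^jZ$ converges uniformly there, and applying $z-S$ to it gives $Z$. Therefore
$$
S^jZ=\frac1{2\pi i}\oint_{|z|=\rho''} z^j(z-S)^{-1}Z\,dz .
$$
This proves the bound near $S_0$. Finitely many such neighborhoods cover $\mathcal S$. ∎

## Appendix C. The Closure and Stability Theorems

### Proof of Proposition 1

Stack the two joint laws into a vector $U$ with $N$ components. Then $\partial_tU=\mathbf BU$, where $\mathbf B-\operatorname{diag}(B_j)$ has order zero. Also $v=V_0U$ for the row $V_0=(1,\dots,1,-1,\dots,-1)$.

Extend $B_k$ periodically in $k$, and define
$$
y_0=v,\qquad y_k=(\partial_t-B_k)y_{k-1},\qquad V_k=V_{k-1}\mathbf B-B_kV_{k-1}.
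$$
Each $V_k$ is a row of spatial differential operators. We have $y_k=V_kU$ and $y_{iN}=\mathcal P^iv$.

**Step 1 (each cycle loses order).** Let $\mathsf b_j$ be the symbol of $B_j$. If $V_{k-1}$ has order at most $o$ and degree-$o$ symbol $(w_j)_j$, then $V_k$ has order at most $o+2$ and degree-$(o+2)$ symbol $(w_j(\mathsf b_j-\mathsf b_k))_j$. In $N$ consecutive steps, every component acquires a zero factor. Thus
$$
\operatorname{ord}V_{iN}\le i\nu .
$$

**Step 2 (the sequence closes).** Let $\mathcal M_k=\sum_{i<k}\mathcal D_{(k-i)\nu}V_{iN}$, with $\mathcal M_0=\{0\}$. It suffices to find $L$ with $V_{LN}\in\mathcal M_L$, since applying this identity to $U$ gives (1).

Suppose there is no such $L$. For each $k$, choose a row $\tilde V_k\in V_{kN}+\mathcal M_k$ of least order $o_k$. This row is nonzero, and $0\le o_k\le k\nu$. Let $\mathsf v_k\in\mathcal G^N$ be its degree-$o_k$ symbol.

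The module $\mathcal G[\tau]^N$ is Noetherian. So for some $L\ge1$ and $q_i\in\mathcal G[\tau]$,
$$
\tau^{\beta(L\nu-o_L)}\mathsf v_L=\sum_{i<L}q_i\,\tau^{\beta(i\nu-o_i)}\mathsf v_i .
$$
Take the coefficient of $\tau^{\beta(L\nu-o_L)}$, and then its part of degree $o_L$. This gives $\mathsf v_L=\sum_{i<L}\tilde q_i\mathsf v_i$, where $\tilde q_i$ is homogeneous of degree $o_L-o_i$ and vanishes unless
$$
0\le o_L-o_i\le(L-i)\nu .
$$
For each nonzero $\tilde q_i$, choose $\tilde Q_i\in\mathcal D_{o_L-o_i}$ with that symbol. Then $\tilde Q_i\tilde V_i\in\mathcal M_L$. The row $\tilde V_L-\sum_i\tilde Q_i\tilde V_i$ lies in $V_{LN}+\mathcal M_L$, and it is zero or has order below $o_L$. Either case is a contradiction. ∎

### Proof of Theorem 1

**Step 1 (a parabolic system).** Let $\alpha=\nu/N<2$ and $Y=(y_0,\dots,y_{m-1})$. Define $\mathcal H^s$ by
$$
|Y|_s^2=\sum_{k<m}\|y_k\|_{s-k\alpha}^2 .
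$$
By Proposition 1, $\partial_tY=\mathcal BY$, where
$$
\mathcal B=\operatorname{diag}(B_1,\dots,B_m)+R,\qquad RY=\Bigl(y_1,\dots,y_{m-1},\sum_{i<L}Q_iy_{iN}\Bigr).
$$
Since $\operatorname{ord}Q_i\le(m-iN)\alpha$, (F1) gives $|RY|_s\le C|Y|_{s+\alpha}$. As $\alpha-1<1$, for every $\varepsilon>0$,
$$
|\langle RY,Y\rangle_s|\le C|Y|_{s+\alpha-1}|Y|_{s+1}\le\varepsilon|Y|_{s+1}^2+C_\varepsilon|Y|_s^2 .
$$
Thus (F2) applies to $S(t)=e^{t\mathcal B}$, uniformly in $(\theta,\theta')$. In particular, $Y(t)=S(t-s)Y(s)$ for $0<s\le t$.

**Step 2 (all horizons).** The operators $S(1)$ are uniformly bounded from $\mathcal H^{-1}$ to $\mathcal H^1$. On $\mathcal H^0$ they are therefore uniformly approximated by their compressions to the first finitely many eigenspaces of $\Lambda$. Hence they form a norm-precompact set of compact operators.

Put $Z=Y(T+1)-Y(T)$. Since $y_k=V_kU$, Lemma 1 gives
$$
|S(1)^jZ|_0=|Y(T+j+1)-Y(T+j)|_0=O(\rho^j).
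$$
Lemma 2, applied after complexification with $\rho'\in(\rho,1)$, improves this to $C(\rho')^j|Z|_0\le C'(\rho')^j|Y(T)|_0$. Summing over $j$, and using the bound on $S(t)$ for $t\le1$, yields
$$
\sup_{t\ge T}\|v_t\|_0\le C|Y(T)|_0. \tag{4}
$$

**Step 3 (a reproducing formula).** Expanding the definition of $y_k$ gives $Y(s)=\sum_{i<m}E_i\,\partial_s^iv_s$, where each $E_i$ is a column of spatial differential operators. Let $\chi\in C_c^\infty(T_0,T_1)$ have integral one. Then $Y(T)=\int\chi(s)S(T-s)Y(s)\,ds$, and integration by parts gives
$$
Y(T)=\int\Gamma(s)v_s\,ds,\qquad\Gamma(s)=\sum_{i<m}(-\partial_s)^i\bigl[\chi(s)S(T-s)\bigr]E_i. \tag{5}
$$
Here $T-s\ge T-T_1>0$, so (3) applies.

For (a), rescale a fixed bump to $I$. Then $\int|\chi^{(i)}|\le C|I|^{-i}$, and (4)–(5) give the claim.

**Step 4 (equally spaced dates).** Fix a Gevrey bump $\chi$, with $|\chi^{(\ell)}|\le C^{\ell+1}(\ell!)^2$. By Lemma 1 and (3), $\|\partial_s^\ell v_s\|_0\le C^{\ell+1}\ell!$ on $[T_0,T_1]$. The compactly supported function $g(s)=\Gamma(s)v_s$ therefore satisfies $|g^{(\ell)}|_0\le C^{\ell+1}(\ell!)^2$.

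Poisson summation gives, for $\ell\ge2$,
$$
\Bigl|\int g-\frac{T_1-T_0}K\sum_kg(t_k)\Bigr|_0\le C\bigl(C\ell^2/K\bigr)^\ell .
$$
Taking $\ell$ to be a small multiple of $\sqrt K$ bounds this by $Ce^{-c\sqrt K}$. Small $K$ is covered by enlarging $C$.

Let $|\Phi|_0=1$. The functional $f\mapsto\langle\Gamma(s)f,\Phi\rangle_0$ and each of its $s$-derivatives are uniformly bounded on every $H^{-k}$. It thus equals $\int\Psi(s,x)e^{\psi}f\,dx$, with $\Psi$ uniformly bounded in $H^\sigma(\mathbb R\times\mathcal X)$. By duality,
$$
\Bigl|\frac1K\sum_kg(t_k)\Bigr|_0\le C\,D_K(v_{t_1},\dots,v_{t_K}).
$$
With (4)–(5), this proves (b). ∎

## Appendix D. Forecast Error in Wasserstein Distance

### Proof of Theorem 2

**Upper bound.** Let $\mathcal E=D_K\bigl((\hat\pi_k-p_{t_k})_k\bigr)$. This is the norm of an average of $n$ independent centered Hilbert-space variables. Their second moments are bounded, by Lemma 1 and $\sigma>(d+1)/2$. Hence $\mathbb E\mathcal E^2\le C/n$.

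The definition of the estimator gives $D_K\bigl((\hat p_{t_k}-p_{t_k})_k\bigr)\le2\mathcal E+n^{-1/2}$. Theorem 1(b) and Lemma 1 then give
$$
\mathbb E\sup_{t\ge T}\mathsf d(\hat p_t,p_t)^2\le C\bigl(n^{-1}+e^{-2c\sqrt K}\bigr)\le C'/n .
$$

**Lower bound.** Fix $\theta$, and let $\mu_0,\mu_1$ be point masses at different positions. The difference $g_t=p_t^{\theta,\mu_1}-p_t^{\theta,\mu_0}$ is analytic in $t>0$ and has a nonzero limit at $0$. So $g_{t_*}\ne0$ for some $t_*\ge T$.

Set $\varepsilon=1/(4\sqrt n)$ and $\mu_\pm=(\frac12\pm\varepsilon)\mu_1+(\frac12\mp\varepsilon)\mu_0$. By data processing, the Kullback–Leibler divergence between the two samples is at most $Cn\varepsilon^2\le C$. The marginals at $t_*$ differ by $2\varepsilon g_{t_*}$, so their $\mathrm{TV}$ and $W_1$ distances are positive multiples of $\varepsilon$. Le Cam's two-point inequality gives the result. ∎

### Proof of Theorem 3

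**Step 1 (fit at the dates).** Fix the truth, and let $v_t^{\theta'}=p_t-e^{(t-t_0)A_{\theta'}}p_{t_0}$. By Lemma 1 and Markov's inequality, with probability at least $1-\delta/2$,
$$
\max_{k\ge0}\|\hat\pi_k-p_{t_k}\|_{-\sigma}\le C(n\delta)^{-1/2}.
$$
On this event, compare the criterion at $\hat\theta$ and at $\theta$, and use (F2). This gives
$$
\max_{k\ge1}\|v^{\hat\theta}_{t_k}\|_{-\sigma}\le\varepsilon:=C_2(n\delta)^{-1/2},\qquad C_2\ge1. \tag{6}
$$

**Step 2 (polynomial approximation).** The real part of inequality (2) persists for complex $\theta'$ near $\Theta$. The resolvent is holomorphic in $\theta'$, so the contour formula for the semigroup is holomorphic in $(\theta',t)$.

Extending the inner product bilinearly, $F(\theta',t)=\|v_t^{\theta'}\|_{-\sigma}^2$ extends holomorphically to a fixed complex neighborhood of $\Theta\times[T_0,T_1]$. Its bound there is independent of the truth. Truncating its Chebyshev series gives a real polynomial $P$ of degree at most $D=\lceil C\log n\rceil$ with $|F-P|\le1/n\le\varepsilon^2$ on $\Theta\times[T_0,T_1]$.

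Put $G=P-3\varepsilon^2$. This polynomial does not depend on the dates or the samples. On the event (6), $G(\hat\theta,t_k)<0$ for all $k\ge1$.

**Step 3 (exceptional dates).** Define
$$
\mathcal Z=\bigl\{s\in\mathbb R^{r+1}:\ \text{for some }\theta'\in\Theta,\ G(\theta',\cdot)\not\equiv0\text{ and }G(\theta',s_k)=0\text{ for all }k\bigr\}.
$$
The $r+1$ equations $G(\theta',s_k)=0$ define a variety in $\mathbb C^r\times\mathbb C^{r+1}$. By Bézout's inequality, the degrees of its irreducible components sum to at most $D^{r+1}$. A component not contained in $\{G(\theta',\cdot)\equiv0\}$ has generically finite fibers over $\theta'$, so its dimension is at most $r$.

Linear projection does not increase dimension or degree, and a proper irreducible variety lies in a hypersurface of no larger degree (Heintz, 1983, for these facts and Bézout's inequality). Multiplying the resulting equations and taking a nonzero real or imaginary part, we find that $\mathcal Z$ lies in the zero set of a nonzero real polynomial of degree at most $D^{r+1}$.

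By Wongkew (1993), the $\eta$-neighborhood of the zero set of a nonzero polynomial of degree $D'$ meets a fixed cube in volume at most $CD'\eta$, provided $D'\eta\le1$. Take $\eta=c\delta D^{-(r+1)}$ with $c$ small. With probability at least $1-\delta/2$, the vector $(t_1,\dots,t_{r+1})$ is at sup-distance greater than $\eta$ from $\mathcal Z$.

**Step 4 (from one date to an interval).** On both events, some $t_k$ has no root of $G(\hat\theta,\cdot)$ within distance $\eta$. Hence $G(\hat\theta,\cdot)<0$ on an interval $I\subset[T_0,T_1]$ of length $\eta$, and there $\|v_t^{\hat\theta}\|_{-\sigma}\le2\varepsilon$. Theorem 1(a), with the clock restarted at $t_0$, gives
$$
\sup_{t\ge T}\|v_t^{\hat\theta}\|_0\le C\eta^{-m}\varepsilon .
$$
The same theorem, with both parameters equal to $\hat\theta$ and $I=[T_0,T_1]$, gives
$$
\sup_{t\ge T}\|e^{(t-t_0)A_{\hat\theta}}(\hat\pi_0-p_{t_0})\|_0\le C\varepsilon .
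$$
Add the two bounds and apply Lemma 1. ∎

## Appendix E. Proof of Theorem 4

Write points of $\mathbb T^6$ as $(x,y)\in\mathbb T^5\times\mathbb T$, and let
$$
A_0=\partial_1^2+\dots+\partial_4^2+\sqrt2\,\partial_5^2+\partial_y^2 .
$$
For $\kappa\in\mathbb Z^5$, the function $\cos(\kappa\cdot x)\cos y$ has eigenvalue $-\lambda$, where $\lambda=1+\kappa_1^2+\dots+\kappa_4^2+\sqrt2\kappa_5^2$. Every nonnegative integer is a sum of four squares, and the numbers $\sqrt2\kappa_5^2$ are dense modulo one by Weyl's theorem. So for each $\delta>0$, every interval of length $\delta$ far enough to the right contains such a $\lambda$.

**Step 1 (a solution that is small on a tube).** Fix a large integer $s$. Put $\ell=s^2$, and let $D$ be the number of multi-indices $\gamma\in\mathbb N_0^5$ with $|\gamma|<\ell$. Choose $\delta\le1$ with $8eD\delta T\le e^{-2D\ell}$. For a large integer $k$, set $P=Dk+1$ and $\varrho=e^{-P}$.

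Choose frequencies $\kappa^{(1)},\dots,\kappa^{(P)}$ with $\lambda_j\in[(P+2j)\delta,(P+2j+1)\delta]$. Then
$$
|\lambda_i-\lambda_j|\ge\delta|i-j|,\qquad 1\le\lambda_j\le4P\delta,\qquad|\kappa^{(j)}|\le4P .
$$
Since $P>Dk$, there are real $c_j$ with $\sum_j|c_j|=1$ such that
$$
f(t,x)=\sum_jc_je^{-\lambda_jt}\cos(\kappa^{(j)}\!\cdot x)
$$
satisfies $\partial_t^i\partial_x^\gamma f(0,0)=0$ for all $i<k$ and $|\gamma|<\ell$.

For $t\le T$ and $|\gamma|<\ell$, Taylor's formula in $t$ gives
$$
|\partial_x^\gamma f(t,0)|\le(4P)^\ell\frac{(4P\delta T)^k}{k!}\le(4P)^\ell(8eD\delta T)^k\le(4P)^\ell\varrho^\ell .
$$
Taylor's formula in $x$ then gives $|f(t,x)|\le C_sP^\ell\varrho^\ell$ for $t\le T$ and $|x|\le\varrho$. The function $p_t=1+\frac12f\cos y$ is a probability density, is at least $\frac12$, and solves $\partial_tp=A_0p$.

**Step 2 (an undetectable drift).** Fix a nonzero smooth bump $0\le\zeta\le1$ supported in the unit ball. Let $h(x)=\varrho^{s+1}\zeta(x/\varrho)$, so that $\|h\|_{C^s}\le C_s\varrho$. Adding the drift $h$ in the $y$ direction gives the forward operator $A_1=A_0-h\partial_y$.

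Let $q_t=e^{tA_1}p_0$ and $v=q-p$. Then $\partial_tv=A_1v-h\partial_yp$ and $v_0=0$. Since $e^{tA_1}$ contracts $L^2$, for large $k$ and all $t\le T$,
$$
\|v_t\|_{L^2}\le C_sTP^\ell\varrho^{\ell+s+1}\le\varrho^\ell,\qquad\mathrm{KL}(q_t\|p_t)\le2\varrho^{2\ell}. \tag{7}
$$

**Step 3 (later separation).** Let $E(t)=\int v_t\sin y$ and $F(t)=\int v_t(\sin y-h\cos y)$. For large $k$, both are bounded in absolute value by $3W_1(p_t,q_t)$. Testing the equation for $v$ against $\sin y$ gives
$$
E'+F=\sum_jg_je^{-\lambda_jt},\qquad g_j=\frac{c_j}4\int h(x)\cos(\kappa^{(j)}\!\cdot x)\,dx .
$$
Choose $j$ with $|c_j|\ge1/P$. Since $4P\varrho\to0$, we have $|g_j|\ge c\varrho^{s+6}/P$.

Let $\omega$ be the function on $(0,\infty)$ with Laplace transform
$$
\hat\omega(z)=\frac1{z+\lambda_j}\prod_{i\ne j}\frac{z-\lambda_i}{z+\lambda_i}.
$$
Each factor in the product is the transform of a measure of total variation $3$. Hence $\|\omega\|_{L^1},\|\omega'\|_{L^1}\le3^P$. Also $\hat\omega(\lambda_i)=0$ for $i\ne j$, and
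$$
|\hat\omega(\lambda_j)|\ge\frac{(j-1)!\,(P-j)!}{(8P)^P}\ge C^{-P}
$$
with an absolute constant $C$. Since $E(0)=0$,
$$
g_j\hat\omega(\lambda_j)=\int_0^\infty(\omega F-\omega'E)\,dt .
$$
It follows that $\sup_{t\ge0}W_1(p_t,q_t)\ge\varrho^{s+C_3}$ for large $k$, with $C_3$ independent of $s$ and $k$. If $s^2>s+C_3+1$, then (7) shows that the same bound holds for the supremum over $t\ge T$.

**Step 4 (one smooth family).** For each large $s$, choose $k$ so large that Steps 1–3 apply and the resulting $h_s$ satisfies $\|h_s\|_{C^s}\le2^{-s^2}$. Write $\varrho_s$ for the corresponding radius. Let $\varphi\in C_c^\infty(\frac34,\frac54)$ have $\varphi(1)=1$. Let $b_\theta$ point in the $y$ direction, with that component equal to
$$
\sum_s\varphi(2^s\theta)h_s(x).
$$
The series converges in every $C^i$. The parameters $\theta=0$ and $\theta=2^{-s}$ give the two models above.

Take $n_s=\lfloor\varrho_s^{-2s^2}\rfloor$, which tends to infinity. By (7), the two samples have divergence at most $2$ for every choice of dates. Le Cam's inequality gives
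$$
R_{n_s}\ge c\,\varrho_s^{2(s+C_3)}\ge c'\,n_s^{-(s+C_3)/s^2}.
$$
The exponent tends to zero as $s\to\infty$. ∎

## References

Ammar-Khodja F, Benabdallah A, Dupaix C, González-Burgos M (2009) A Kalman rank condition for the localized distributed controllability of a class of linear parabolic systems. *J Evol Equ* 9.

Aronson DG (1968) Non-negative solutions of linear parabolic equations. *Ann Sc Norm Super Pisa* 22.

Berlinghieri R, Shen Y, Jiang J, Broderick T (2025) Oh SnapMMD! Forecasting stochastic dynamics beyond the Schrödinger bridge's end. arXiv:2505.16082.

Björk J-E (1979) *Rings of Differential Operators*. North-Holland.

Brown HJ, Grabovsky Y (2024) On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Chen X, Le Balc'h K (2026) Observability from measurable sets for strongly coupled parabolic systems. arXiv:2610.31876.

Chen Y, Lin Z, Müller H-G (2023) Wasserstein regression. *J Am Stat Assoc* 118.

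Frisch J (1967) Points de platitude d'un morphisme d'espaces analytiques complexes. *Invent Math* 4.

Guan V, Janssen J, Rahmani H, Warren A, Zhang S, Robeva E, Schiebinger G (2024) Identifying drift, diffusion, and causal structure from temporal snapshots. arXiv:2410.22729.

Guan V, Janssen J, Lanzetti N, Terpin A, Schiebinger G, Robeva E (2025) Gradient-flow SDEs have unique transient population dynamics. arXiv:2505.21770.

Heintz J (1983) Definability and fast quantifier elimination in algebraically closed fields. *Theor Comput Sci* 24.

Kato T (1976) *Perturbation Theory for Linear Operators*, 2nd edn. Springer.

Kostic V et al. (2024) Consistent long-term forecasting of ergodic dynamical systems. *ICML*.

Ma H, Liu X, Lu W, Wang Y, Lin W, Zhu Q (2026) DisKO: Deep Koopman learning in distribution space from unpaired snapshots. arXiv:2609.34629.

Nguyen ND, Malysheva V (2026) Beyond gradient flow: Identifiability and recovery from distribution snapshots. arXiv:2609.35060.

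Nicola F, Rodino L (2010) *Global Pseudo-Differential Calculus on Euclidean Spaces*. Birkhäuser.

Peyre R (2018) Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim Calc Var* 24.

Roytwarf N, Yomdin Y (1997) Bernstein classes. *Ann Inst Fourier* 47.

Sontag ED (2002) For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J Nonlinear Sci* 12.

Wang Z, Araki Y (2025) Functional time series forecasting of distributions: A Koopman–Wasserstein approach. arXiv:2507.07570.

Wongkew R (1993) Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J Math* 159.

Yu P, Li Q (2026) On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814.

Zuazua E (2016) Stable observation of additive superpositions of partial differential equations. *Syst Control Lett* 93.
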